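# Bounding the Regret of Neural Bandits with Delayed Feedback: A Telescoping Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Neural bandits can select models for edge devices from user ratings that arrive late. Lu, Yang, Xu, and Ren bound the regret of such an algorithm, Aquaman, by importing the analysis of NeuralUCB, interleaving the rounds, and comparing gradients taken at different times. In this paper, we give a direct proof. We freeze all gradients at initialization, after which the delay is handled by one determinant inequality that telescopes. The only external inputs are the linearization of a wide network and the self-normalized martingale bound. The resulting estimate holds for every depth and admissible regularizer. It implies the published inequality, with its exact constants, unless the depth and the regularizer are both very large. In that regime, we show that the published inequality can fail.**

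***Index Terms*—Neural bandit, delayed feedback, regret, neural tangent kernel**

## I. Introduction

An online service must often make many decisions before a user rates the first one. Motivated by model selection for edge devices, Lu et al. [1] adapt NeuralUCB [2] to feedback delayed by at most $D$ rounds ($d_{\mathrm m}$ in their notation). For $T$ rounds, $K$ arms, and a sufficiently wide network of depth $L$, their Theorem IV.1 asserts that, with probability at least $1-\delta$,

$$R_T\le 2\gamma_T\sqrt{TD\Big(2\tilde d\log\big(1+\lfloor T/D\rfloor K/\lambda\big)+3\Big)}+2D. \tag{1}$$

Here $R_T$ is the regret, $\gamma_T$ the exploration rate, $\lambda$ the regularizer, and $\tilde d$ the effective dimension.

The existing arguments track the movement of the network and the lateness of the feedback at the same time. In this paper, we separate the two. Our contributions are the following.

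- We prove a regret bound without citing any regret lemma, training guarantee, or elliptical potential lemma. The delay enters through a factor of order $D/\log D$ under the square root.
- We deduce (1) whenever $\lambda\le\lfloor T/D\rfloor K$ **or** $L\le 24K$. This includes the four-layer predictor of [1] for every admissible $\lambda$, and every depth once $T$ is large.
- We show that (1) is false in general when both conditions fail, so some restriction is unavoidable.

## II. Motivation for a Direct Proof

We know of two analyses of this algorithm.

**Interleaving the rounds.** The proof in [1] takes its per-round regret bound and its determinant estimate from Lemmas 5.3 and 5.4 of [2]. Those lemmas contain most of the NeuralUCB analysis and are stated for immediate feedback. The proof then splits the rounds into $D$ residue classes, builds a sequence of design matrices for each, and applies the elliptical potential lemma [3] to each sequence. A further estimate compares the gradient at selection time with the gradient at feedback time.

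**Splitting the inverse.** Moghimi et al. [4], following [5], use three matrices, for the observed, missing, and total data. They bound the difference between two inverses and again rely on the lemmas of [2]. Their result concerns independent sub-exponential delays and has a different form from (1).

**A missing step.** Eqn. (13) of [1] bounds the log-determinant of one residue class using $\tilde d\log(1+\lfloor T/D\rfloor K/\lambda)$. With $\tilde d$ as defined in [2], the cited lemma supplies only $\tilde d\log(1+TK/\lambda)$. A proof of (1) must therefore also account for the smaller logarithm.

## III. Overview of the Proof

**Linearization.** For large width, training follows a linear recursion with a closed-form solution. The algorithm then acts on fixed features $\phi_s$ through a single sequence of design matrices $V_t$.

**Optimism.** The closed form splits the estimation error into noise, regularization, and unfinished optimization. These match the three terms of the exploration rate.

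**Telescoping.** The feedback of round $t$ is absent at time $t$ and present at time $t+D$. Hence $V_{t+D}\succeq V_t+\phi_t\phi_t^\top$, and so

$$\log\big(1+\|\phi_t\|_{V_t^{-1}}^2\big)\le\log\det V_{t+D}-\log\det V_t .$$

Summing over $t$ counts each increment of $\log\det V_t$ at most $D$ times. This already suffices for (1) with $\log(1+TK/\lambda)$. To reach the smaller logarithm, we apply the same observation to $D$ consecutive rounds at once.

## IV. Formulation, Algorithm, and Analysis

### A. Preliminaries

Logarithms are natural, and $\|v\|_A^2=v^\top Av$. Let $f(x;\theta)$ be the ReLU network of width $m$ specified in the Appendix, with gradient $g=\nabla_\theta f$ and random initialization $\theta_0$. For $x$ in the finite context set $\mathcal X$, put $\phi(x)=g(x;\theta_0)/\sqrt m$.

We use two published facts. Both also underlie the earlier analyses, and neither involves delays or a bandit algorithm.

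**Fact 1** (wide networks [6]–[8], as collected in [2, Lemmas B.1, B.4–B.6]). *As $m\to\infty$, the Gram matrix $G$ of $(\phi(x))_{x\in\mathcal X}$ converges in probability to the neural tangent kernel (NTK) matrix $H$. For every fixed $B$, the suprema over $x\in\mathcal X$ and $\|u\|\le B$ of*

$$\big|f(x;\theta_0+u/\sqrt m)-\langle\phi(x),u\rangle\big|\quad\text{and}\quad\big\|g(x;\theta_0+u/\sqrt m)/\sqrt m-\phi(x)\big\|$$

*converge to zero in probability.*

Depending on the normalization of the output layer, the diagonal entries of $H$ equal $(L+1)/2$, as in [2], or $L$. Our upper bounds use only that they lie in $[1,L]$.

**Fact 2** ([3, Theorem 1]). *Let $v_k$ be predictable vectors, and let $\zeta_k$ be adapted, conditionally $\nu$-sub-Gaussian scalars. Put $A_k=\lambda I+\sum_{i\le k}v_iv_i^\top$. With probability at least $1-\varepsilon$, for all $k$,*

$$\Big\|\sum_{i\le k}\zeta_iv_i\Big\|_{A_k^{-1}}\le\nu\sqrt{\log\det(A_k/\lambda)-2\log\varepsilon}.$$

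### B. Problem Formulation

Round $t$ offers at most $K$ contexts $x_{t,a}$. These are fixed in advance and together form $\mathcal X$. The learner selects $x_t=x_{t,a_t}$. The feedback $y_t=h(x_t)+\eta_t$, where $0\le h\le1$, arrives at the start of round $t+d_t$, with $1\le d_t\le D$. The available data are indexed by

$$\mathcal T_t=\{s\le T:s+d_s\le t\}.$$

The regret is $R_T=\sum_{t\le T}r_t$, where $r_t=\max_ah(x_{t,a})-h(x_t)$. The effective dimension [2, Definition 4.3] is defined by

$$\Gamma:=\log\det(I+H/\lambda)=\tilde d\log(1+TK/\lambda).$$

The noise is conditionally $\nu$-sub-Gaussian, meaning $\mathbb E[e^{c\eta}\mid\text{past}]\le e^{c^2\nu^2/2}$ for all real $c$. Since [1] does not specify how delays and noise interact, we treat both meanings of "past". Each includes $\theta_0$.

- **Arrival order.** The past of $\eta_s$ consists of $x_s$ and all feedback received earlier, with ties broken by index. Set $\delta_0=\delta$.
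- **Play order.** The past of $\eta_s$ consists of $(x_i,d_i)_{i\le s}$ and $(\eta_i)_{i<s}$. Set $\delta_0=\delta/T$.

### C. Algorithm

In round $t$, Aquaman obtains $\theta_t$ by $J$ gradient steps of size $\rho/m$, started at $\theta_0$, on the loss

$$\frac12\sum_{s\in\mathcal T_t}\big(f(x_s;\theta)-y_s\big)^2+\frac{m\lambda}2\|\theta-\theta_0\|^2 .$$

If $\mathcal T_t$ is empty, it selects a random arm. Otherwise it maximizes

$$p_{t,a}=f(x_{t,a};\theta_t)+\gamma_t\big\|g(x_{t,a};\theta_t)/\sqrt m\big\|_{Z_t^{-1}},$$

where $Z_t=\lambda I+\frac1m\sum_{s\in\mathcal T_t}g(x_s;\theta_{s+d_s})g(x_s;\theta_{s+d_s})^\top$.

The exploration rate is that of [2, Algorithm 1], with norm parameter $S$, indexed here by the round that uses it:

$$\gamma_t=\nu\sqrt{\log\det(Z_t/\lambda)-2\log\delta_0}+\sqrt\lambda S+E_t+\epsilon_t. \tag{2}$$

The term $E_t=(\lambda+C_0(t-1)L)(1-\rho\lambda)^{J/2}\sqrt{(t-1)/\lambda}$, with a constant $C_0>0$, accounts for optimization error. The finite-width correction $\epsilon_t\ge0$ vanishes as $m\to\infty$ when $\log\det(Z_t/\lambda)$ stays bounded. The rate is nondecreasing in $t$.

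### D. Theoretical Analysis

**Theorem IV.1.** *Under the assumptions in the Appendix, let $\delta\in(0,1)$ and let $m$ be sufficiently large. With probability at least $1-\delta$, the following hold.*

*(a) The regret satisfies*

$$R_T\le2\gamma_T\sqrt{T(c_D\Gamma+1)}+D,\qquad c_D=\frac{D\min\{D,2\}}{4\log(1+D/4)}<2D. \tag{3}$$

*(b) With $C=\sqrt{3+\log\lambda}+(\sqrt\lambda S+E_T)/\nu$,*

$$\gamma_T\le C\nu\sqrt{\tilde d\log(1+TK/\lambda)+2-2\log\delta}.$$

*(c) If $\lambda\le\lfloor T/D\rfloor K$ or $L\le24K$, then (1) holds.*

Parts (b) and (c) are the two assertions of [1, Theorem IV.1]. The proof is in the Appendix.

### E. Practical Considerations

**Noise.** The arrival-order condition is what is needed to apply the confidence bounds of [2] to the received data, as [1] does. It holds when the noises are independent of one another and of the delays. It is also the usual martingale condition when feedback arrives in order. The condition written in [1] is in play order. If only that is available and feedback can overtake, our proof needs $\delta/T$ in (2), and the conclusions then hold as stated.

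**Training length.** For the $J$ recommended in [2], we have $E_T\le\sqrt\lambda S$. Then $C$ is bounded in terms of $\nu$, $\lambda$, and $S$ alone.

**Width.** As in [1], we take $m$ sufficiently large with all other parameters fixed. We do not compute a threshold.

## V. Evaluation of the Remaining Regime

This section is not used in the proof of Theorem IV.1.

**Proposition V.1.** *Inequality (1) can fail if the condition in Theorem IV.1(c) is dropped.*

*Proof.* For a large integer $n$, take

$$K=2,\quad d_t=D=n,\quad T=\lambda=n^2,\quad L=n^3,\quad S=3/n,\quad\delta=1/4,$$

with independent Gaussian noise of variance $\nu^2=1/n$. Choose $2n$ orthonormal vectors with identical halves, grouped into $n$ pairs. In each pair, assign the values $1/4$ and $3/4$ in an order decided by a fair coin. Let $h$ be the minimum-norm NTK interpolant of these values.

The hidden-layer kernel $\Omega$ has diagonal $L-1$. By [9, Theorem 5], its common value on orthogonal unit vectors, divided by $L-1$, tends to $1/4$. The NTK dominates $\Omega/2$ in either normalization, so its matrix on our vectors is at least $(L/4)I$ for large $n$. The squared kernel norm of $h$ is therefore at most $4n/L\le S^2/2$.

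In the $k$th block of $n$ rounds, offer tiny perturbations of the $k$th pair. Choose them independently of the coins, of unit norm, with identical halves, and with no two parallel. Then $H\succ0$ [2, Section 4]. Also, $\mathbf h^\top H^{-1}\mathbf h$ is at most the squared kernel norm, so the assumptions in the Appendix hold.

Without perturbation, $H$ has rank $2n$ and trace at most $2n^2L$. By continuity, $\Gamma=O(n\log n)$, and hence $\tilde d\log(1+2/n)=O(\log n)$. Take $J$ large. The proof of part (b) gives $\gamma_T=O(\sqrt{\log n})$ with probability tending to one as $m\to\infty$. The right side of (1) is then $O(n^{3/2}\log n)$.

No feedback from a block arrives during that block. If the means were exactly $1/4$ and $3/4$, the number of wrong choices would have expectation $T/2$. It would therefore exceed $T/4$ with probability at least $1/3$. Since the noise is Gaussian, sufficiently small perturbations of the means change this probability by less than $0.01$, uniformly in $m$. Thus $R_T\ge n^2/10$ with probability above $0.32$. For some outcome of the coins and arbitrarily large $m$, (1) fails with probability greater than $\delta$. □

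## VI. Related Work

Interleaving is a classical way to handle delay [13], [14]. Additive delay penalties are known for generalized linear bandits [5] and neural bandits [4], and elimination algorithms achieve near-optimal penalties for linear bandits with a fixed action set [15]. Such bounds can be better than (3) for long horizons. Our aim is a short proof for the algorithm of [1].

The ingredients of our argument have earlier sources. Optimism and the log-determinant potential are standard [3]. The inequality $\det(I+M)\ge1+\operatorname{tr}M$ is applied to a batch of contexts by Oetomo et al. [12], who correct an argument of Qin et al. [11]. Takemura et al. [10] clip confidence widths within a batch, and Section V adapts their block lower bound to the NTK. We apply the batch inequality to overlapping time windows of the observed design matrix.

Comparing training with its linearization is the lazy-training method [16]. The interpolating parameter and the three-term exploration rate come from [2].

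## VII. Conclusion

Once the features are frozen at initialization, delayed feedback requires only one telescoping determinant inequality. This gives a direct regret bound for Aquaman and recovers the published constants outside a regime in which they can fail.

## Appendix: Proof of Theorem IV.1

**Assumptions.** These are the assumptions of [1], including those inherited from [2]. The network is

$$f(x;\theta)=\sqrt m\,W_L\,\mathrm{ReLU}\big(W_{L-1}\cdots\mathrm{ReLU}(W_1x)\big).$$

Each hidden matrix is initialized as $\operatorname{diag}(W,W)$, where $W$ has independent $\mathcal N(0,4/m)$ entries. The output layer is initialized as $(w^\top,-w^\top)$, where $w$ has independent $\mathcal N(0,2/m)$ entries. Contexts have unit norm and two identical halves, so $f(x;\theta_0)=0$. With $\mathbf h=(h(x))_{x\in\mathcal X}$, we assume

$$H\succ0,\qquad S^2\ge2\mathbf h^\top H^{-1}\mathbf h,\qquad\lambda\ge\max\{1,S^{-2}\},\qquad0<\rho\le\frac1{TL+\lambda}.$$

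In particular, $\gamma_t\ge\sqrt\lambda S\ge1$.

*Proof.* We write $o(1)$ for a quantity that tends to zero in probability as $m\to\infty$, and we discard finitely many events whose probabilities tend to zero. Put $\phi_s=\phi(x_s)$ and

$$V_t=\lambda I+\sum_{s\in\mathcal T_t}\phi_s\phi_s^\top,\qquad\Phi_t=\log\det(V_t/\lambda),\qquad\sigma_t=\|\phi_t\|_{V_t^{-1}}.$$

The first two are defined also for $t>T$. Adding the unobserved contexts can only increase $V_t$, so

$$0=\Phi_1\le\Phi_2\le\cdots\le\log\det(I+G/\lambda)=\Gamma+o(1). \tag{4}$$

**Step 1: Linearization.** Fix $t\le T$. Let $X$ have columns $\phi_s$ for $s\in\mathcal T_t$, and let $y$ and $\eta$ be the corresponding feedback and noise vectors. Write $V=V_t=\lambda I+XX^\top$. For every vector $z$,

$$\|V^{-1}Xz\|\le\|V^{-1}Xz\|_V\le\|z\|. \tag{5}$$

The matrix $X$ has at most $T-1$ columns, each of squared norm at most $L+o(1)$. Hence $Q=I-\rho V$ satisfies $0\preceq Q\preceq(1-\rho\lambda)I$. The recursion $w^{j+1}=Qw^j+\rho Xy$, started at $0$, has the solution

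$$w^j=(I-Q^j)V^{-1}Xy,\qquad\|w^j\|\le\|y\|.$$

In the coordinates $u=\sqrt m(\theta-\theta_0)$, a training step is

$$u\mapsto u-\rho\Big[\lambda u+\sum_{s\in\mathcal T_t}\big(f(x_s;\theta)-y_s\big)g(x_s;\theta)/\sqrt m\Big].$$

Since $\mathbb E\sum_s\eta_s^2\le T\nu^2$, the norm $\|y\|$ is bounded in probability. By Fact 1, there is $e=o(1)$ such that this step lands within $\rho e$ of $Qu+\rho Xy$ whenever $\|u\|\le\|y\|+1$. We may assume $e\le1$. Because $(1-\rho\lambda)e+\rho e\le e$, induction keeps the $j$th training iterate within $e$ of $w^j$, and so inside that ball.

Put $w_t=w^J$. Fact 1 now gives, for all $t\le T$ and $x\in\mathcal X$,

$$f(x;\theta_t)=\langle\phi(x),w_t\rangle+o(1),\qquad g(x;\theta_t)/\sqrt m=\phi(x)+o(1).$$

Thus $Z_t-V_t$ has trace norm $o(1)$. Both matrices dominate $I$, so this trace norm bounds the differences of their inverses and of their log-determinants. Using $\gamma_t\ge1$, we obtain

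$$\begin{aligned}\log\det(Z_t/\lambda)&=\Phi_t+o(1),\\ p_{t,a}&=\langle\phi(x_{t,a}),w_t\rangle+\gamma_t\big(\|\phi(x_{t,a})\|_{V_t^{-1}}+o(1)\big).\end{aligned} \tag{6}$$

**Step 2: Optimism.** Since $G\to H\succ0$, there is $u^*$ with $\langle\phi(x),u^*\rangle=h(x)$ on $\mathcal X$ and

$$\|u^*\|^2=\mathbf h^\top G^{-1}\mathbf h\le S^2/2+o(1).$$

We may therefore assume $\|u^*\|\le3S/4$. Substituting $y=X^\top u^*+\eta$ gives

$$w_t-u^*=(I-Q^J)V^{-1}X\eta-\lambda V^{-1}u^*-Q^JV^{-1}X(X^\top u^*).$$

The matrices $Q$ and $V$ commute, and $\|X^\top u^*\|\le\sqrt{t-1}$. By (5), the last term has $V$-norm at most $(1-\rho\lambda)^J\sqrt{t-1}\le E_t$. Therefore

$$\|w_t-u^*\|_V\le\|X\eta\|_{V^{-1}}+\tfrac34\sqrt\lambda S+E_t. \tag{7}$$

Fix $\beta\in(0,1)$ with $\nu\sqrt{-2\log\beta}\le1/8$. By Fact 2 with $\varepsilon=\beta\delta_0$, with probability at least $1-\beta\delta$,

$$\|X\eta\|_{V^{-1}}\le\nu\sqrt{\Phi_t-2\log\delta_0}+\tfrac18\qquad\text{for all }t\le T. \tag{8}$$

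In arrival order, one application suffices, because every $\mathcal T_t$ is an initial segment of the arrivals. In play order, take $v_s=\mathbf 1\{s+d_s\le t\}\phi_s$ for each $t$ and use a union bound.

We work on the event (8). Since $\sqrt\lambda S/4\ge1/4$, comparing (6)–(8) with (2) yields $\|w_t-u^*\|_{V_t}\le\gamma_t$. Hence

$$|\langle\phi(x),w_t\rangle-h(x)|\le\gamma_t\|\phi(x)\|_{V_t^{-1}}\qquad(x\in\mathcal X).$$

For $t>D$, some feedback has arrived, so $a_t$ maximizes $p_{t,a}$. By (6),

$$\max_ah(x_{t,a})\le p_{t,a_t}+\gamma_t\,o(1)\le h(x_t)+2\gamma_t\big(\sigma_t+o(1)\big).$$

As also $r_t\le1\le\gamma_t\le\gamma_T$, we conclude that

$$r_t\le2\gamma_T\big(\min\{\sigma_t,\tfrac12\}+o(1)\big)\qquad(t>D). \tag{9}$$

**Step 3: Telescoping.** Cut the rounds into consecutive blocks of length $D$, the last possibly shorter. For a block $\mathcal B$ starting at round $t$, put

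$$z_{\mathcal B}=\sum_{s\in\mathcal B}\min\{\sigma_s^2,\tfrac14\}\le D/4.$$

None of the block's feedback is present at time $t$, and all of it is present at time $t+2D-1$. Thus $V_{t+2D-1}\succeq V_t+\sum_{s\in\mathcal B}\phi_s\phi_s^\top$. Using $\det(I+M)\ge1+\operatorname{tr}M$ for $M\succeq0$, and then $V_t\preceq V_s$, we get

$$\Phi_{t+2D-1}-\Phi_t\ge\log\Big(1+\sum_{s\in\mathcal B}\|\phi_s\|_{V_t^{-1}}^2\Big)\ge\log(1+z_{\mathcal B})\ge\frac{\log(1+D/4)}{D/4}\,z_{\mathcal B}.$$

The last inequality is concavity of the logarithm. Summing over blocks counts each increment of $\Phi$ at most $\min\{D,2\}$ times. By (4), $\sum_{\mathcal B}z_{\mathcal B}\le c_D\Gamma+o(1)$. The first $D$ rounds cost at most $D$, so (9) and the Cauchy–Schwarz inequality give

$$R_T\le D+2\gamma_T\big(\sqrt{Tc_D\Gamma}+o(1)\big).$$

For large $m$, the $+1$ in (3) absorbs the error term, and all discarded events have total probability below $(1-\beta)\delta$. This proves (a).

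**The exploration rate.** By (2), (4), and (6),

$$\gamma_T\le\nu\sqrt{\Gamma-2\log\delta_0}+\sqrt\lambda S+E_T+o(1).$$

Moreover, $e^\Gamma\ge\operatorname{tr}H/\lambda\ge T/\lambda$, so $\Gamma-2\log\delta_0\le3\Gamma+2\log\lambda-2\log\delta$. Part (b) follows.

**The published form.** Only scalar estimates remain. If $T\le15D$, the right side of (1) is at least $2\sqrt{3TD}+2D\ge T$. We may thus assume $N=\lfloor T/D\rfloor\ge15$.

Suppose $\lambda\le NK$, and put $\alpha=\log_2(1+T/N)\ge1$. The convex function $(1+z)^\alpha$ agrees with $1+(T/N)z$ at $z=0$ and $z=1$, so it dominates that line for $z\ge1$. Taking $z=NK/\lambda$ gives

$$\Gamma\le\alpha\,\tilde d\log(1+NK/\lambda).$$

Hence (3) implies (1) provided that $\alpha c_D\le2D$. For $D=1$, this holds because $\alpha=1$. For $D\ge2$, we have $T/N\le D+(D-1)/15$, so it suffices that

$$\log_2\frac{16D+14}{15}\le4\log(1+D/4).$$

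At $D=2$, the left side is below $1.62$ and the right side is above it. For $D\ge2$, their derivatives satisfy $1/((D+7/8)\log2)<4/(D+4)$.

Suppose instead that $\lambda>NK$ and $L\le24K$. The Cauchy–Schwarz inequality gives

$$h(x)^2\le H_{xx}\,\mathbf h^\top H^{-1}\mathbf h\le12KS^2.$$

Therefore $R_T\le NDS\sqrt{12K}+D$. Since $\gamma_T\ge S\sqrt{NK}$ and $T\ge ND$, this is at most $2\gamma_T\sqrt{3TD}+D$. This proves (c). □

## References

[1] B. Lu, J. Yang, J. Xu, and S. Ren, "Improving QoE of deep neural network inference on edge devices: A bandit approach," *IEEE Internet of Things Journal*, 2022, doi:10.1109/JIOT.2022.3182728.

[2] D. Zhou, L. Li, and Q. Gu, "Neural contextual bandits with UCB-based exploration," in *ICML*, 2020, arXiv:1911.04462.

[3] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári, "Improved algorithms for linear stochastic bandits," in *NIPS*, 2011.

[4] M. Moghimi, S. T. Jose, and S. Moothedath, "Neural contextual bandits under delayed feedback constraints," arXiv:2504.12086, 2025.

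[5] B. Howson, C. Pike-Burke, and S. Filippi, "Delayed feedback in generalised linear bandits revisited," in *AISTATS*, 2023.

[6] S. Arora, S. S. Du, W. Hu, Z. Li, R. Salakhutdinov, and R. Wang, "On exact computation with an infinitely wide neural net," in *NeurIPS*, 2019.

[7] Y. Cao and Q. Gu, "Generalization bounds of stochastic gradient descent for wide and deep neural networks," in *NeurIPS*, 2019.

[8] Z. Allen-Zhu, Y. Li, and Z. Song, "A convergence theory for deep learning via over-parameterization," in *ICML*, 2019.

[9] K. Huang, Y. Wang, M. Tao, and T. Zhao, "Why do deep residual networks generalize better than deep feedforward networks? A neural tangent kernel perspective," in *NeurIPS*, 2020.

[10] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi, "Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions," in *AAAI*, 2021.

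[11] L. Qin, S. Chen, and X. Zhu, "Contextual combinatorial bandit and its application on diversified online recommendation," in *SDM*, 2014.

[12] B. Oetomo, M. Perera, R. Borovica-Gajic, and B. I. P. Rubinstein, "A note on bounding regret of the C²UCB contextual combinatorial bandit," arXiv:1902.07500, 2019.

[13] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Transactions on Information Theory*, 2002.

[14] P. Joulani, A. György, and C. Szepesvári, "Online learning under delayed feedback," in *ICML*, 2013.

[15] O. Schlisselberg, M. Zhang, and Y. Mansour, "Near-optimal stochastic linear bandits with delay," arXiv:2606.16656, 2026.

[16] L. Chizat, E. Oyallon, and F. Bach, "On lazy training in differentiable programming," in *NeurIPS*, 2019.
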